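\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{oss}{Remark}[section]

\title{Memory Can Destroy Mean-Field Flocking in Leader-Follower Cucker-Smale Systems with a Non-Monotone Fat Tail}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The known unconditional flocking criterion for the delayed leader-follower Cucker-Smale model requires the running minimum of the communication functions to have a divergent integral. We show that, in the mean-field regime and in dimension at least two, divergence of the integrals of the functions themselves is not enough. For every fixed nontrivial memory, however short, we construct a smooth, positive, non-monotone function with divergent integral, used for all three interactions, and a compactly supported atomic history for which a positive fraction of the followers moves away from the leaders linearly in time. Multiplying the leader-follower interaction by a constant allows any fraction below one. Both the memory and the dimension are needed. Without memory, divergent integrals give alignment in mean and no mass escapes. On the line, with a fixed memory kernel, they give flocking.
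\end{abstract}

\noindent\textbf{Keywords:} Cucker-Smale model; leaders and followers; time delay; non-monotone communication; mean-field equation; counterexample.

\section{Introduction}

In the Cucker-Smale model \cite{CS}, agents adjust their velocities to each other at a rate $\psi(r)$ depending on their distance. For positive nonincreasing $\psi$, the classical criterion for unconditional flocking is the fat-tail condition $\int_0^\infty\psi=\infty$; see \cite{HL}. Rodriguez Cartabia \cite{RC} proved that it stays sufficient under a constant delay of any length, and gave non-flocking solutions for integrable power tails. For finite propagation speed, the same condition has recently been shown to suffice in some one-dimensional situations \cite{HR}.

For non-monotone functions, the delayed theory replaces $\psi$ by its running minimum. This is done in \cite{Has}, in \cite{Co1} for time-varying delays, and in \cite{Co2} for distributed delays. Without delay, Dietert and Shvydkoy \cite{DS} allow $\psi$ to vanish at short range, and assume a monotone fat-tailed minorant at infinity.

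The work closest to ours is that of Cicolani \cite{Ci}, who treats leaders and followers with three communication functions, both for particles and in the mean-field regime. Her hypothesis is
\begin{equation}\label{envelope}
\int_0^\infty\kappa(r)\,dr=\infty,\qquad \kappa(r):=\min_{s\in[0,r]}\{\psi(s),\phi(s),\rho(s)\}.
\end{equation}
In \cite[Remark 1.1]{Ci} she notes that this is stronger than the divergence of the three separate integrals, and that it is adopted to simplify the analysis. We prove that her mean-field theorem is false under separate divergence, even if $\psi=\phi=\rho$. To our knowledge, no earlier non-flocking example for this model has a positive communication function with divergent integral.

Fix $\tau>0$ and a Borel probability measure $\mu$ on $[0,\tau]$, called the \emph{memory}. The $m$ leaders in $\R^d$ obey
\begin{equation}\label{leaders}
\dot y_i=w_i,\qquad
\dot w_i(t)=\frac1m\sum_{j=1}^m\int\psi(|y_i(t)-y_j(t-\sigma)|)\bigl(w_j(t-\sigma)-w_i(t)\bigr)\mu(d\sigma).
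\end{equation}
The probability distribution $f_t$ of the followers obeys
\begin{equation}\label{pde}
\partial_tf_t+v\cdot\nabla_xf_t+\nabla_v\cdot(Ff_t)=0,
\end{equation}
where
\begin{align*}
F(t,x,v):={}&\iint\phi(|x-\bar x|)(\bar v-v)\,f_{t-\sigma}(d\bar x,d\bar v)\,\mu(d\sigma)\\
&+\frac1m\sum_{j=1}^m\int\rho(|x-y_j(t-\sigma)|)\bigl(w_j(t-\sigma)-v\bigr)\mu(d\sigma).
\end{align*}
A \emph{solution} always has a continuous, uniformly compactly supported history on $[-\tau,0]$, and $f_t$ is the push-forward of $f_0$ by the characteristic flow. It \emph{flocks} if the spatial diameter of the leaders together with $\supp f_t$ stays bounded and the corresponding velocity diameter tends to zero.

The case $\mu=\delta_0$ is the undelayed model, and $\mu=\delta_\tau$ is a point delay. If $\mu$ has a density, \eqref{leaders}--\eqref{pde} is the hybrid model of \cite{Ci} with both memory windows equal to $\tau$, the mass of the memory kernel being absorbed into $\psi,\phi,\rho$. In this case \cite[Theorems 1.2 and 1.3]{Ci} state the following: for positive, bounded, Lipschitz $\psi,\phi,\rho$, each history generates a unique solution, and under \eqref{envelope} this solution flocks at an exponential rate.

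Our main result is the following.

\begin{thm}[Escape of a positive mass]\label{main}
Let $d\ge2$, $m\ge1$, $\mu\ne\delta_0$, $\Lambda\ge1$ and $0<\theta<\min\{1,\Lambda/40\}$. There is a positive function $\Psi\in C^\infty([0,\infty))$, bounded together with each of its derivatives, such that
\[
\int_0^\infty\Psi(r)\,dr=\infty
\]
and \eqref{leaders}--\eqref{pde}, with $\psi=\phi=\Psi$ and $\rho=\Lambda\Psi$, has a solution with these properties.
\begin{enumerate}
\item[(i)] All leaders follow the path $y_i(t)=tW$, where $|W|=1$.
\item[(ii)] The measure $f_t$ has an atom of mass at least $\theta$ on a characteristic $(x(t),v(t))$, and
\[
\lim_{t\to\infty}\frac{x(t)-tW}{t}=a_\infty\neq0 .
\]
\end{enumerate}
In particular, the solution does not flock, and even alignment in mean fails:
\[
\liminf_{T\to\infty}\frac1T\int_0^T\!\!\int|v-W|\,df_t\,dt\ge\theta|a_\infty|.
\]
\end{thm}

For $\Lambda=1$ the three communication functions coincide. For $\Lambda=40$ every fraction $\theta<1$ is allowed. The next result shows that neither $d\ge2$ nor $\mu\ne\delta_0$ can be dropped. Its proof is a short adaptation of known arguments.

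\begin{thm}\label{positive}
Let $\psi,\phi,\rho$ be positive, bounded and Lipschitz, with $\int_0^\infty\psi=\int_0^\infty\rho=\infty$.
\begin{enumerate}
\item[(i)] If $d=1$ and $\mu$ has a density, every solution flocks.
\item[(ii)] If $\mu=\delta_0$ and $d\ge1$, the leaders flock with some limit velocity $\bar w$, and
\[
\lim_{t\to\infty}\int|v-\bar w|\,df_t=0,\qquad
\lim_{r\to\infty}\ \sup_{t\ge0}f_t\bigl(\{|x-y_1(t)|>r\}\bigr)=0 .
\]
\end{enumerate}
\end{thm}

\begin{oss}
The example also solves the fully kinetic model of \cite{Ci}, with leader distribution $\delta_{(tW,W)}$. The function $\Psi$ depends on $\mu,\Lambda,\theta$, and $f_t$ consists of infinitely many atoms. We do not claim that a finite system fails to flock.
\end{oss}

We briefly describe the mechanism. Two agents drifting with velocity $W$ at relative position $z$ perceive the distances $|z+\sigma W|$ and $|z-\sigma W|$. A narrow bump in $\Psi$ can therefore be felt by only one of them. A bump of height $R^{-1/2}$ at a radius of order $R$ is almost harmless when crossed transversally, but it gives an impulse of order one in a tangential passage. In this way a very light atom can tow a heavy one without any reaction.

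The integral of $\Psi$ is concentrated in sparse plateaus, which we call \emph{walls}. Each wall stops the heavy atom, and a new light atom tows it out. Most of the proof serves to keep the used atoms confined and to show that the next light atom can start in a fixed compact set.

It is known that non-reciprocal interactions with prescribed switching can prevent consensus \cite{Mo}. Here the non-reciprocity is produced by the memory, from a single radial function. We use Halanay's comparison argument \cite{Hal}, and a delayed form of the conservation law for one-dimensional and unidirectional motion \cite{HKPZ,LS,AL}.

Section \ref{atomic} reduces Theorem \ref{main} to an inductive step, which is proved in Section \ref{step}. Section \ref{pos} contains the proof of Theorem \ref{positive}.

\section{Atomic solutions}\label{atomic}

\subsection{Preliminaries}

Since coordinate planes are invariant, we take $d=2$ and $W=(0,1)$. We write $\hat z=z/|z|$, $z^\perp=(-z_2,z_1)$ and $z\wedge z'=z^\perp\cdot z'$. The paths $y_i=tW$ solve \eqref{leaders}. From now on, positions and velocities are measured relative to the leaders. Follower atoms of masses $m_i$ then satisfy
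\begin{equation}\label{ode}
\dot x_i=v_i,\qquad
\dot v_i(t)=\sum_jm_j\int\Psi(|Z_{ij}^\sigma(t)|)\bigl(v_j(t-\sigma)-v_i(t)\bigr)\mu(d\sigma),
\end{equation}
where
\[
Z_{ij}^\sigma(t):=x_i(t)-x_j(t-\sigma)+\sigma W .
\]
The sum includes $j=i$ and an index $*$ for the leaders, with $m_*=\Lambda$ and $x_*=v_*=0$.

A particle of mass zero is a \emph{tracer}. A particle is \emph{free} when all coefficients with $j\ne i$ vanish in its equation. Every history is a uniform motion, so it is determined by the state at time zero. We always assume that the initial speeds are less than $1$ and that
\[
0\le\Psi<K:=1/(10\tau).
\]

\begin{lem}\label{basic}
Let $J$ be a finite set of follower particles, and let $\mathcal F_i$ be the sum of the terms $j\notin J$ in \eqref{ode}. The following hold for $t\ge t_0\ge0$.
\begin{enumerate}
\item[(a)] If $\mathcal K$ is closed and convex, then
\[
\max_J\dist(v_i(t),\mathcal K)\le\max_J\max_{[t_0-\tau,t_0]}\dist(v_i,\mathcal K)+\int_{t_0}^t\max_J|\mathcal F_i|.
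\]
If $0\in\mathcal K$, the leaders' term may be omitted from $\mathcal F_i$. In particular all speeds stay below $1$.
\item[(b)] Suppose that $0<\nu\tau\le1$ and that, on $[t_0,t]$ and for all $i\in J$,
\[
\Lambda\!\int\!\Psi(|Z_{i*}^\sigma|)\,d\mu\ge\nu,\qquad
\sum_{j\notin J}m_j\!\int\!\Psi(|Z_{ij}^\sigma(s)|)\,|v_j(s-\sigma)|\,d\mu\le g(s).
\]
Let $\nu'=5\nu/6$, and let $V_0$ be the largest speed in $J$ on $[t_0-\tau,t_0]$. Then
\[
\max_J|v_i(t)|\le V_0e^{-\nu'(t-t_0)}+\int_{t_0}^te^{-\nu'(t-s)}g(s)\,ds .
\]
Hence $\int_{t_0}^t\max_J|v_i|\le(V_0+\int g)/\nu'$.
\item[(c)] If $J=\{i\}$, then $|\dot v_i(t)|\le\frac1{10}\sup_{[t-\tau,t]}|\dot v_i|+|\mathcal F_i(t)|$. Hence the acceleration of a free particle decays exponentially.
\end{enumerate}
\end{lem}

\begin{proof}
The distance to $\mathcal K$ is convex and $1$-Lipschitz. Thus $q_i=\dist(v_i,\mathcal K)$ satisfies
\[
\dot q_i(t)\le\sum_{j\in J}m_j\int\Psi(|Z^\sigma_{ij}|)\bigl(q_j(t-\sigma)-q_i(t)\bigr)d\mu+|\mathcal F_i|,
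\]
and the leaders contribute a nonpositive term if $0\in\mathcal K$. Comparison gives (a).

For (b) take $\mathcal K=\{0\}$; then $|\mathcal F_i|$ can be replaced by $-\nu q_i+g$. The claimed bound $y$, extended by $V_0$ before $t_0$, satisfies $y(t-\sigma)\le e^{\nu'\tau}y(t)$. It is a supersolution because $\nu'+K(e^{\nu'\tau}-1)\le6\nu'/5=\nu$.

Part (c) follows from $|v_i(t-\sigma)-v_i(t)|\le\tau\sup|\dot v_i|$.
\end{proof}

\begin{lem}[Parallel motion]\label{parallel}
Let $|e|=1$. Suppose that, on $[t_0-\tau,t]$, the velocities of $i$ and of all particles acting on it lie within $\eta$ of $\R e$. Then, with $\Delta_{ij}^\sigma:=e\cdot(Z_{ij}^\sigma(t)-Z_{ij}^\sigma(t_0))$,
\begin{equation}\label{law}
e\cdot v_i(t)-e\cdot v_i(t_0)=-\sum_jm_j\int\!\!\int_0^{\Delta_{ij}^\sigma}\Psi(|Z_{ij}^\sigma(t_0)+se|)\,ds\,\mu(d\sigma),
\end{equation}
up to an error of at most $4(\Lambda+1)\operatorname{Lip}(\Psi)\,\eta\,(t-t_0)^2$.
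\end{lem}

\begin{proof}
Equation \eqref{ode} reads $\dot v_i=-\sum_jm_j\int\Psi(|Z_{ij}^\sigma|)\dot Z_{ij}^\sigma\,d\mu$. The component $e^\perp\cdot Z_{ij}^\sigma$ varies by at most $2\eta(t-t_0)$. Freeze it and integrate, using $|\dot Z_{ij}^\sigma|\le2$.
\end{proof}

Up to an error of the same kind, the term $j=i$ in \eqref{law} is $S_i(t_0)-S_i(t)$, where
\[
S_i(t):=m_i\int\!\!\int_0^{e\cdot(x_i(t)-x_i(t-\sigma))}\Psi(|\sigma W+se|)\,ds\,\mu(d\sigma).
\]
For forward motion along $e$ we have $0\le S_i\le1/10$. For uniform motion with velocity $ve$, $v\ge0$, we have $e\cdot v_i+S_i=M_e(v)$, where
\begin{equation}\label{M}
M_e(v):=v+m_i\int\!\!\int_0^{\sigma v}\Psi(|\sigma W+se|)\,ds\,\mu(d\sigma).
\end{equation}
This function is continuous in $e$, with $M_e(0)=0$ and $1\le M_e'\le1.1$. We also set
\[
I_e(z,\zeta):=\int\!\!\int_0^\zeta\Psi(|z+\sigma W+se|)\,ds\,\mu(d\sigma),
\]
which is nondecreasing in $\zeta\in\R$.

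\begin{lem}\label{open}
Let $\Psi$ be smooth and compactly supported, and let the velocities of the finitely many atoms converge. Suppose that a tracer starts in an open set $\Omega\subset\R^4$ and has a limit velocity $u_0$ different from $0$ and from those of the atoms. Then there is a continuous map $u\mapsto z(u)\in\Omega$, defined near $u_0$, such that the tracer starting at $z(u)$ is free, with velocity $u$, after a time independent of $u$.
\end{lem}

\begin{proof}
At a large time $t^*$, replace the velocity of the tracer by a vector $u$ close to $u_0$. The resulting straight path stays out of the range of all atoms and of the leaders. Solving the tracer's ordinary differential equation backwards from $t^*$ gives $z(u)$.
\end{proof}

\subsection{Admissible configurations}

Fix $\theta_0$ with $\theta<\theta_0<\min\{1,\Lambda/40\}$. Let $\Omega=\{|x|<D,\ |v|<1\}$, where $D$ is chosen in the proof of Theorem \ref{main}. A \emph{configuration} consists of a smooth, compactly supported $\Psi$ and atoms $A,1,\dots,n$ of total mass one, starting in $\Omega$, with $\theta<m_A\le\theta_0$. The atoms $1,\dots,n$ form the \emph{core}.

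\begin{defn}
A configuration is \emph{$\delta$-admissible} if the following hold.
\begin{enumerate}
\item[(H1)] The velocity $v_A$ tends to a limit $a\ne0$. Each core atom tends to a state $(p_i,0)$ with $\int\Psi(|p_i+\sigma W|)\,d\mu>0$.
\item[(H2)] Some tracer starting in $\Omega$ has a limit velocity $u_0$ in the open set
\[
U_\delta(a):=\{u:\ |u-a|<\delta,\ \ a\wedge u>0,\ \ u\cdot(a-u)>0\}.
\]
\item[(H3)] There are an open cone $\Gamma$ containing $a$ and $u_0$, and bounded open sets $Q_0\subset Q_1\subset Q_2$ with all $p_i\in Q_0$, having the following property. Let $l\in\{0,1\}$, let $e\in\Gamma$ be a unit vector, and let $q_1,\dots,q_n\in Q_l$. Then there are $\zeta_1,\dots,\zeta_n>0$ such that the open $1$-neighbourhood of each segment $[q_i,q_i+\zeta_ie]$ lies in $Q_{l+1}$ and, with $q_*=0$ and $\zeta_*=0$,
\begin{equation}\label{barrier}
\sum_{j\in\{*,1,\dots,n\}}m_j\,I_e(q_i-q_j,\zeta_i-\zeta_j)\ge1,\qquad i=1,\dots,n .
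\end{equation}
\end{enumerate}
\end{defn}

Condition (H2) supplies the next light atoms. Condition (H3) says that the core withstands two successive pulls by $A$.

\begin{prop}[Inductive step]\label{induction}
Let $0<\delta'\le\delta\le10^{-3}$, $\eta>0$ and $k\in\mathbb N_0$. Take a $\delta$-admissible configuration with $|a-(0.9,0)|\le0.05$. One can obtain a $\delta'$-admissible configuration from it by replacing $\Psi$ with some $\widetilde\Psi\ge\Psi$ and moving some mass from $A$ to two new core atoms, in such a way that:
\begin{enumerate}
\item[(1)] $\|\widetilde\Psi-\Psi\|_{C^k}\le\eta$, $\widetilde\Psi>0$ on $[0,k]$, and $\int(\widetilde\Psi-\Psi)\ge20/\Lambda$;
\item[(2)] the positions and velocities of the old atoms change by at most $\eta$ on $[0,k]$;
\item[(3)] the position of $A$ changes by at most $10\delta t$ at each time $t\ge0$.
\end{enumerate}
\end{prop}

\begin{proof}[Proof of Theorem \ref{main}]
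Put $\delta_k=10^{-3}2^{-k}$. For the first configuration, take one core atom of mass $1-\theta_0$ at rest at the origin. Let $\zeta_1=2/K$ and $Q_l=B(0,1+l(\zeta_1+1))$, and let $\Psi=K/2$ on $[0,2\zeta_1+3+\tau]$. Then (H3) holds in every direction.

Start $A$ at $(2D/3,0)$ with velocity $a=(0.9,0)$, and a tracer at $(D/3,0)$ with a velocity in $U_{\delta_0}(a)$. All mutual distances increase, so both particles are free if $D$ is large. This configuration is $\delta_0$-admissible.

Apply Proposition \ref{induction} for $k=0,1,\dots$, with $(\delta,\delta',\eta)=(\delta_k,\delta_{k+1},2^{-k})$. By (3), the limit velocities $a_k$ of $A$ satisfy $|a_{k+1}-a_k|\le10\delta_k$. Hence the induction continues, and $a_k\to a_\infty$ with $|a_\infty|\ge0.88$.

By (1), the communication functions converge in every $C^j$ norm to a positive $\Psi$ with divergent integral. By (2), the trajectory of each atom converges locally uniformly. The masses converge in $\ell^1$ and the speeds are at most one, so we can pass to the limit in the integral form of \eqref{ode}. In the original frame this gives a solution of \eqref{leaders}--\eqref{pde}. Its history is uniformly compactly supported, because all atoms start in $\Omega$.

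Finally, $m_A\ge\theta$, and by (3) the limit position of $A$ differs from that at stage $k$ by at most $20\delta_kt$. Therefore $x_A(t)/t\to a_\infty$.
\end{proof}

\section{Proof of the inductive step}\label{step}

We add two light atoms $B$ and $C$, called \emph{tugs}, and follow one tracer $P$. The tug $B$ will tow $A$ through a new wall. The tug $C$ will tow $P$, which will provide (H2) for the new configuration.

\subsection{Choice of the parameters}

\paragraph{Velocities.}
Let $b=u_0$ and let $\alpha=\angle(a,b)$ be the oriented angle. By (H2), $0<\alpha<2\delta$ and $|b|<|a|\cos\alpha$. Choose $u$ very close to $b$, with $\angle(b,u)>0$ and $|b|<|u|\cos\angle(b,u)$. Fix $t_D$ with $\cos\angle(b,u)<t_D|b|<1$. Then obtain $c$ by rotating $b$ through a very small angle $\omega>0$. Put $\alpha'=\angle(c,u)$ and
\[
t_A=\frac{\cos\alpha}{|b|},\quad t_P=\frac{\cos\alpha'}{|c|},\quad
r_1=\sin\alpha,\quad r_2=\sin\alpha',\quad r_3=t_D|b-c|.
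\]
These choices can be made so that
\begin{gather}
\frac1{|a|}<t_A<\frac1{|u|}<t_P<t_D<\min\Big\{\frac1{|b|},\frac1{|c|}\Big\},\label{times}\\
|u-b|<\frac{r_1}{10},\qquad 0<\omega<\min\Big\{\frac{r_2}{20},\frac\theta\Lambda\Big\},\qquad r_3<\sin\omega .\label{sizes}
\end{gather}
In particular $r_3<r_2<r_1/5$. By Lemma \ref{open}, we may assume that $b,c,u$ are the limit velocities of tracers $B,C,P$ starting in $\Omega$.

\paragraph{The reference system.}
Fix $L\ge k+\tau+2$ such that $\supp\Psi\subset[0,L]$ and $Q_2\subset B(0,L-\tau-2)$. Let $\vartheta$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Put
\[
\Psi_1(r):=\Psi(r)+\lambda\bigl(1-\vartheta(r-L)\bigr),
\]
and give each tug a mass $\eps$, taken from $A$.

We claim that, for small $\lambda$ and $\eps$, the core still comes to rest in $Q_0$, the particles $A,B,C,P$ are eventually free, and their velocities change by an arbitrarily small amount, uniformly in time. Up to a large fixed time this is continuous dependence. At that time the core is almost at rest near the points $p_i$, and the other four particles are far away, with almost constant, distinct velocities. Lemma \ref{basic}(b) for the core and Lemma \ref{basic}(a) for each of the four particles keep this situation forever.

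We now let $a,b,c,u$ denote the perturbed limit velocities, and define $\alpha,\alpha',\omega=\angle(b,c),t_A,t_P,r_j$ from them. The relations \eqref{times}, \eqref{sizes}, $b\in U_\delta(a)$ and $a,b\in\Gamma$ persist, with margins independent of $\eps$. For small $\lambda$, \eqref{barrier} holds for $\Psi_1$ with $0.9$ in place of $1$. Within distance $1$ of $Q_2$, the leaders damp at a rate at least $\Lambda\lambda$.

\paragraph{The new communication function.}
The parameters are chosen in this order: $\lambda$ small, $\ell$ large compared with $nL$, $\eps$ small, and finally $R$ large. Define
\[
h:=\frac{20}{\Lambda\ell},\qquad \chi(r):=h\bigl(\vartheta(r)-\vartheta(r-\ell)\bigr),\qquad
E:=(\Lambda+m_1+\dots+m_n)\,h\ell .
\]
Then $\int\chi=h\ell$, $E\ge20$, and
\begin{equation}\label{pull}
20\,\omega<m_Ah\ell\le\tfrac12 .
\end{equation}
Since $\mu\ne\delta_0$, there is $\varsigma>0$ with $\mu((2\varsigma,\tau])>0$. Fix a smooth $\beta\ge0$ that is positive exactly on $(-\varsigma,0)$. We set
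\begin{equation}\label{kernel}
\begin{split}
\widetilde\Psi(r):={}&\Psi_1(r)+\chi(r-R)+H_1R^{-1/2}\beta(r-\xi)\\
&+H_2R^{-1/2}\beta(r-r_2R)+R^{-3/4}\beta(r-r_3R).
\end{split}
\end{equation}
The second term is the \emph{wall} and the last three are the \emph{bumps}. The radius $\xi$ will be chosen in Step 3 below. Until then, $\xi/R$ ranges over a small fixed closed interval centred at $r_1$.

The target velocity of $A$ is $a':=s_A\hat b$, where $s_A:=|b|-\delta$. To define the target speed of $P$, put
\[
z_0:=\hat a+(t_P-t_A)a'-\hat u,\qquad w(s):=a'-s\hat c,\qquad \sin\varphi(s):=|z_0\wedge\hat w(s)|,
\]
with $\varphi(s)\in[0,\pi/2)$. Note that $|z_0|\le2\alpha$. Choose $s_P\in(0,s_A)$ with
\begin{equation}\label{sP}
|w(s_P)|-\frac{m_Ah\ell}{\cos\varphi(s_P)}=\frac{\delta'}2 .
\end{equation}
This is possible because, by \eqref{pull}, the left side exceeds $0.3$ at $s=0$ and is negative at $s=s_A$. It follows that $0.2\le s_P<s_A<|c|$.

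Finally, let
\begin{align*}
J_1&:=\int\!\!\int_\R\beta\bigl(\varsigma-\sigma\,\hat b^\perp\!\cdot W+s^2/2\bigr)\,ds\,\mu(d\sigma),\\
J_2&:=\int\!\!\int_\R\beta\bigl(-\tau-\varsigma+\sigma\,\hat c^\perp\!\cdot W+s^2/2\bigr)\,ds\,\mu(d\sigma).
\end{align*}
Both are positive; for $J_1$ we use $\hat b^\perp\cdot W\ge1/2$ and the choice of $\varsigma$. With $M_e$ given by \eqref{M} for the atom $A$ and the function $\Psi_1$, define $H_1,H_2>0$ by
\begin{equation}\label{H}
\eps H_1\sqrt{r_1}\,J_1=M_{\hat b}(s_A)+\frac{E-M_{\hat a}(|a|)}{\cos\alpha},\qquad
\eps H_2\sqrt{r_2}\,J_2=s_P+\frac{E-|u|}{\cos\alpha'} .
\end{equation}
They do not depend on $R$. Thus $\widetilde\Psi<K$ and assertion (1) hold for our choice of parameters. Assertion (2) holds as well, since for large $R$ the wall and the bumps are not felt on $[0,k]$.

\subsection{The motion for large $R$}

Below, $o(1)$ refers to $R\to\infty$ with the other parameters fixed. The constants in $O(\eps)$ do not depend on $\eps$ or $R$, and those in bounds involving $L$ are numerical. A quantity is \emph{negligible} if it is exponentially small in $R$. On time intervals of length $O(R)$, negligible velocity errors give negligible errors in \eqref{law}, and we omit them.

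\emph{Macroscopic} times and lengths are measured in units of $R$. We shall prove that the core stays macroscopically at the origin and that the other particles follow the paths
\begin{align*}
\bar x_A(t)&=\min\{t,1/|a|\}\,a+(t-t_A)_+\,a', & \bar x_B(t)&=\min\{t,1/|b|\}\,b,\\
\bar x_P(t)&=\min\{t,1/|u|\}\,u+(t-t_P)_+\,s_P\hat c, & \bar x_C(t)&=\min\{t,1/|c|\}\,c,
\end{align*}
until the final wall crossings in Steps 7 and 8. Particles at distinct macroscopic positions can interact only at the distances $r_1,r_2,r_3$ and $1$. Along these paths, the distances $r_j$ occur only as follows.
\begin{itemize}
\item Each of the four particles passes them relative to the origin, and each of $B,C,P$ passes them relative to $A$, before time $1/|a|$. The tracer passes $r_2,r_3$ relative to the tugs before time $1/|u|$. All these crossings are transversal.
\item The pair $A,B$ has a tangency at distance $r_1$ at time $t_A$, and a second one after $B$ has stopped. The pair $P,C$ has a tangency at distance $r_2$ at time $t_P$, and a second one after $C$ has stopped.
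\item The pair $B,C$ crosses $r_3$ transversally at time $t_D$.
\item After its second tangency, $P$ crosses $r_1$ transversally relative to each tug.
\end{itemize}
Indeed, from time $1/|a|$ on, $A$ lies on the line $x\cdot\hat b^\perp=-r_1$, while $B$ lies on $x\cdot\hat b^\perp=0$ and $C,P$ lie in $x\cdot\hat b^\perp>0$. From time $1/|u|$ on, $P$ lies on $x\cdot\hat c^\perp=r_2$, while $C$ lies on $x\cdot\hat c^\perp=0$ and $B$ lies in $x\cdot\hat c^\perp<0$. The rest follows from \eqref{times} and \eqref{sizes}. Up to time $t_D$, the distance $1$ occurs only between the origin and $A$ or $P$.

Each step below is a continuity argument, in which this list excludes all interactions not mentioned.

\medskip
\noindent\textbf{Step 1: approach.}
Up to a small positive macroscopic time the solution is the reference one. A transversal crossing of a bump takes bounded time. By Lemma \ref{basic}(a),(b), it changes the velocities, and the positions of the core, by $O(R^{-1/2})$. By Lemma \ref{basic}(b),(c), after any macroscopic interval without interactions the core has negligible speeds, and each free particle has constant velocity up to a negligible error. Hence the stated paths are followed until $A$ reaches the wall.

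\medskip
\noindent\textbf{Step 2: $A$ stops.}
Start at a macroscopic time slightly before $1/|a|$. Let $e=\hat a+o(1)\in\Gamma$ be the direction of $v_A$, and let $q_i\in Q_0$ be the core positions. From outside, only the leaders act on the group formed by $A$ and the core. By Lemma \ref{basic}(a), its velocities stay negligibly close to the ray $\R_+e$, so \eqref{law} applies.

Take $\zeta_i$ from (H3) with $l=0$. Suppose that $i$ is the first core atom whose displacement along $e$ reaches $\zeta_i$. At that time $e\cdot v_i\ge0$, and $\Delta_{ij}^\sigma\ge\zeta_i-\zeta_j$ for $j\in\{*,1,\dots,n\}$. The term $j=A$ in \eqref{law} involves at most one crossing of the wall, at an angle at most $\alpha+o(1)$ to its normal. By \eqref{barrier} and \eqref{pull},
\begin{equation}\label{trap}
e\cdot v_i\le-0.9+\frac{m_Ah\ell}{\cos\alpha}+o(1)<0 ,
\end{equation}
a contradiction. So the core stays in $Q_1$.

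Define
\[
X(t):=\sum_{j\in\{*,1,\dots,n\}}m_j\int\!\!\int_0^{|Z_{Aj}^\sigma(t)|}\chi(r-R)\,dr\,\mu(d\sigma).
\]
The vectors $Z^\sigma_{Aj}$ in this sum have direction $e+o(1)$. Thus \eqref{law} gives
\begin{equation}\label{stop}
e\cdot v_A+S_A+X=M_{\hat a}(|a|)+o(1).
\end{equation}
While $|x_A|\le R+L$ we have $X=O(L/\ell)$, hence $e\cdot v_A\ge1/2$. So $A$ reaches the radius $R+L$ a bounded time after first feeling the wall. Also $X\le1.2$, and the leaders' term in $X$ then forces $|x_A|\le R+\ell/10$.

From then on the leaders damp $A$ at the rate $\Lambda h$. By Lemma \ref{basic}(b), the speeds of $A$ and of the core decay exponentially. Thus $A$ rests at the macroscopic position $\hat a$, with
\begin{equation}\label{depth}
X=M_{\hat a}(|a|)+o(1).
\end{equation}

\medskip
\noindent\textbf{Step 3: choice of $\xi$.}
Fix $t_1\in(1/|a|,t_A)$. If the interval for $\xi/R$ is small enough, Steps 1 and 2 hold uniformly in $\xi$ up to time $Rt_1$. Let $p(\xi)$ be the distance, at that time, from $x_A$ to the line $x_B+\R v_B$. It is continuous in $\xi$, and $p(\xi)=r_1R+o(R)$ uniformly. By the intermediate value theorem we can fix $\xi=r_1R+o(R)$ with
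\[
p(\xi)=\xi+\varsigma .
\]

\medskip
\noindent\textbf{Step 4: $B$ tows $A$.}
Now let $e=\hat b+o(1)\in\Gamma$ be the direction of $v_B(Rt_1)$. Before the macroscopic time $t_D$, the velocities of $A$, $B$ and the core stay negligibly close to $\R_+e$. Therefore, up to negligible errors,
\begin{equation}\label{asym}
e^\perp\!\cdot Z_{BA}^\sigma=\xi+\varsigma+\sigma\,e^\perp\!\cdot W,\qquad
-e^\perp\!\cdot Z_{AB}^\sigma=\xi+\varsigma-\sigma\,e^\perp\!\cdot W .
\end{equation}
The bumps vanish beyond $\xi$, so the first identity shows that $A$ does not act on $B$. Hence $B$ stays free. The argument leading to \eqref{trap}, now with $l=1$, keeps the core in $Q_2$.

For $A$, formula \eqref{law} from time $Rt_1$ has the form
\begin{equation}\label{tow}
e\cdot v_A+S_A=T-Y,
\end{equation}
where $T$ comes from $B$, and $Y$ comes from the leaders and the core. The wall is now crossed at the angle $\alpha+o(1)$. By \eqref{depth}, $Y$ is at most
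\[
Y_\infty=\frac{E-M_{\hat a}(|a|)}{\cos\alpha}+o(1),
\]
with equality once $|x_A|\ge R+\ell+2L$. We then say that $A$ has left the wall.

The term $T$ vanishes while $B$ is a large multiple of $\sqrt R$ behind $A$. It takes its maximal value $T_\infty$ when $B$ is a large multiple of $\sqrt R$ ahead. If the longitudinal component of $Z_{AB}^\sigma$ is $s\sqrt\xi$, the second identity in \eqref{asym} gives
\[
|Z_{AB}^\sigma|-\xi=\varsigma-\sigma\,\hat b^\perp\!\cdot W+s^2/2+o(1),
\]
uniformly for bounded $s$. Hence $T_\infty=\eps H_1\sqrt{r_1}J_1+o(1)$, and \eqref{H} yields
\[
T_\infty-Y_\infty=M_{\hat b}(s_A)+o(1).
\]

The atom $A$ rests until it first feels $B$, at time $Rt_A+o(R)$. If it has not left the wall a large multiple of $\sqrt R$ later, then $B$ has passed and $T=T_\infty$. In that case \eqref{tow} gives $e\cdot v_A\ge s_A-0.1-o(1)$ until it leaves. So $A$ leaves the wall within time $O(\sqrt R)$.

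After that, the external force on $A$ is $O(R^{-1/2})$. By Lemma \ref{basic}(c), $\dot v_A=O(R^{-1/2})$ after a further time $\sqrt R$. Then \eqref{tow} becomes
\[
M_{\hat b}(e\cdot v_A)=T-Y_\infty+o(1)\le M_{\hat b}(s_A)+o(1).
\]
Thus $e\cdot v_A\le|b|-\delta+o(1)$. So $B$ gains on $A$, and $T=T_\infty$ after another time $O(\sqrt R)$. From then on $A$ is free, and $v_A=a'+o(1)$ is parallel to $e$ up to a negligible error. The core comes to rest again by Lemma \ref{basic}(b).

\medskip
\noindent\textbf{Step 5: $C$ tows $P$.}
Between the macroscopic times $t_A$ and $t_D$, the core has negligible speeds and $C$ is free. Step 2 applies to $P$, with $S_P=0$, $M_e(v)=v$, and no effect on the core. So $P$ stops at the macroscopic position $\hat u$, with $X=|u|+o(1)$.

In place of Step 3, use Lemma \ref{open} in the reference system to vary the direction of $u$ over a small interval. This does not affect the atoms. At a fixed macroscopic time in $(1/|u|,t_P)$, the distance from $x_P$ to the line $x_C+\R v_C$ depends continuously on this direction and equals $R\sin\angle(c,u)+o(R)$. We can therefore make it equal to $r_2R-\tau-\varsigma$ by a change of size $o(1)$ in $u$.

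Let $e'$ be the direction of $v_C$. Then
\[
e'^\perp\!\cdot Z_{PC}^\sigma=r_2R-\tau-\varsigma+\sigma\,e'^\perp\!\cdot W .
\]
The computation of Step 4 applies with $J_2$ and the second identity in \eqref{H}, since $0.2\le s_P<|c|$. Hence $P$ leaves the wall at time $Rt_P+o(R)$. Its velocity is $s_P\hat c+o(1)$, parallel to $e'$ up to a negligible error.

\medskip
\noindent\textbf{Step 6: the tugs are deflected.}
If the second tangencies took place, they would undo the towing. The third bump prevents this. The tugs cross it in bounded time, at time $Rt_D+o(R)$. During the crossing,
\[
e^\perp\!\cdot\bigl(v_C(t-\sigma)-v_B(t)\bigr)=|c|\sin\omega+o(1)>0 .
\]
So $q:=e^\perp\cdot v_B$ receives a nonnegative forcing whose integral is at least $\gamma R^{-3/4}$, with $\gamma>0$ independent of $R$. Up to negligible errors, $q$ stays nonnegative, and the self-interaction contributes at least $-Kq$ to $\dot q$. After decreasing $\gamma$, we get $q\ge\gamma R^{-3/4}$ on an interval of length $\tau$ following the crossing. By Lemma \ref{basic}(a), this persists while $B$ is free.

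When $B$ reaches the wall, it has therefore moved away from the line of $A$ by at least a constant times $R^{1/4}$. Likewise, since $e'^\perp\cdot(v_B-v_C)<0$, the tug $C$ has moved away from the line of $P$ by at least a constant times $R^{1/4}$. We show next that each tug afterwards moves by $O(1)$ only. Thus the second tangencies miss the bumps, and no interaction takes place there.

\medskip
\noindent\textbf{Step 7: the tugs stay in the wall.}
Fix a macroscopic time at which $\bar x_A$ is at distance more than $2$ from both tugs. From $Rt_D$ up to that time we argue by continuity, under the following assumptions:
\begin{itemize}
\item each core atom has moved by less than $1$;
\item $|v_A-a'|<\alpha$;
\item $|x_B|,|x_C|<R+3\ell/20$.
\end{itemize}
By Lemma \ref{basic}(a), applied from the beginning of Step 1, all velocities are negligibly close to the cone of half-angle $2\alpha$ about $\hat b$. The tugs thus move outwards and almost radially. In particular, the path of each tug in $\{|x|\ge R-2L\}$ has length at most $\ell/6$.

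The forcing $g$ exerted by the tugs on the core therefore has integral at most $\eps h\ell$. By Lemma \ref{basic}(b), $\int\max_{i\le n}|v_i|\,dt=O(\eps)$.

The atom $A$ meets the wall of each tug almost radially, so it travels at most $1.4\ell$ while the two interact. By Lemma \ref{basic}(a), $v_A=a'+O(\eps)+o(1)$.

Between the radii $R-2L$ and $R+L$, the velocity of a tug changes by $O(L/\ell)$, so it reaches the radius $R+L$. From then on it is damped at the rate $\Lambda h=20/\ell$. Its forcing from $A$ has integral at most $1.4\,m_Ah\ell\le0.7$, and that from the core has integral $O(\eps)$. By Lemma \ref{basic}(b), its remaining path has length at most
\[
\frac65\cdot\frac{\ell}{20}\,\bigl(1+0.7+O(\eps)\bigr)<\frac\ell8 .
\]

All three assumptions are strictly improved, so they hold up to the chosen time. After its wall crossings $A$ is free forever. Lemma \ref{basic}(b), applied to the core and the tugs together, shows that they have negligible speeds at the chosen time and then come to rest. The old core ends in $B(0,L-\tau)$. The tugs end in the plateau of the wall, with $|x|<R+3\ell/20$, in the directions $\hat b+o(1)$ and $\hat c+o(1)$.

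\medskip
\noindent\textbf{Step 8: the final velocity of $P$.}
The tracer crosses the first bump and the wall of each tug transversally, which changes its velocity by $O(\eps)+o(1)$. It also meets the wall of $A$. Up to errors of the same size, the relative velocity is then $w:=w(s_P)$ and the angle to the normal is $\varphi(s_P)$.

Suppose first that the wall is flat, that $v_A$ is constant, and that the tugs are absent. Then the relative velocity keeps its direction, and its modulus drops by $m_Ah\ell/\cos\varphi(s_P)$ in a full crossing. By \eqref{sP}, the modulus stays at least $\delta'/2$, so the crossing is completed in bounded time. Continuous dependence on this bounded interval shows that the true tracer leaves with velocity
\begin{equation}\label{final}
u'+O(\eps)+o(1),\qquad u':=a'-\tfrac12\delta'\hat w .
\end{equation}
After these crossings it recedes from all atoms and is free forever.

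\subsection{Admissibility of the new configuration}

\begin{proof}[End of the proof of Proposition \ref{induction}]
Include $B$ and $C$ in the core. Step 7 gives (H1).

For assertion (3), note that the reference system changes $v_A$ by less than $\delta$. In the new system, $A$ rests for the macroscopic time $t_A-1/|a|\le2\delta$, starting after time $1$. It then moves with a velocity within $2\delta+O(\eps)+o(1)$ of $a$. This gives (3).

\smallskip
\emph{Condition (H2).} We have $|u'-a'|=\delta'/2$ and
\[
a'\wedge u'=\frac{\delta's_P}{2|w|}\,a'\wedge\hat c>0 .
\]
Moreover $w\cdot\hat b>0$ and $|w\wedge\hat b|\le\omega$, while $|w|>20\omega$ by \eqref{pull} and \eqref{sP}. Hence $\hat w\cdot\hat b\ge0.99$, and
\[
u'\cdot(a'-u')=\tfrac12\delta'\bigl(a'\cdot\hat w-\tfrac12\delta'\bigr)>0 .
\]
Thus $u'\in U_{\delta'}(a')$, with margins independent of $\eps$ and $R$. By Step 7 and \eqref{final}, (H2) holds for the true limit velocities.

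\smallskip
\emph{Condition (H3).} Let $\Gamma'$ be the open cone of half-angle $2\omega$ about $\hat b$. It contains the limit velocities of $A$ and $P$, because $u'$ lies on the segment from $a'$ to $s_P\hat c$. With $(D_0,D_1,D_2)=(3,8,18)$, put
\[
Q_l':=\{x:\ \dist(x,\Gamma')<L+l,\ \ |x|<R+D_l\,\ell/20\}.
\]
By Step 7, all rest points lie in $Q_0'$. Fix $l\in\{0,1\}$, a unit vector $e\in\Gamma'$, and points $q_i\in Q_l'$.

Let $L'=L+1+\tau$. Divide the indices into \emph{lanes}, the classes of the equivalence relation generated by $|(q_i-q_j)\wedge e|\le L'$. In each lane, order the points by $e\cdot q_i$, and slide them along $e$ so that every consecutive longitudinal gap larger than $L'$ becomes $L'$. Leave the other gaps unchanged. The lane now has diameter $O(nL)$. Translate it along $e$ as far forward as possible inside the closed ball of radius $R+D_{l+1}\ell/20-1$, and call the resulting points $q_i+\zeta_ie$.

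These points have norm $R+D_{l+1}\ell/20-O(nL)$, and $\zeta_i>0$. Since $\Gamma'$ is a convex cone containing $e$, the $1$-neighbourhoods of the segments lie in $Q_{l+1}'$.

In \eqref{barrier}, the wall alone shows that the leaders' term is at least
\[
\Lambda h\Bigl((D_{l+1}-D_l)\frac{\ell}{20}-O(nL)\Bigr)=D_{l+1}-D_l-O(nL/\ell).
\]
For a pair of core atoms, we estimate separately the contributions of the terms of \eqref{kernel} to $I_e(q_i-q_j,\zeta_i-\zeta_j)$.

The function $\Psi_1$ contributes zero. In different lanes, the transversal separation exceeds $L'$. In the same lane, either $\zeta_i=\zeta_j$, or the longitudinal separation is at least $L'$ along the whole segment of integration.

The line of integration passes within $9\omega R<r_2R/2$ of the origin. So the first two bumps are crossed transversally and contribute $O(R^{-1/2})$. On any line the third bump contributes $O(R^{-3/4}R^{1/2})=o(1)$.

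For the wall, note that $|x-y|\le\max\{|x|,|y|\}$ for $x,y\in\Gamma'$. The segment of integration therefore starts at a radius at most $R+D_l\ell/20+O(L)$, and it ends at a radius below $R$. It meets the wall at most once, almost radially. Its contribution is at most
\[
1.01\,h\bigl(D_l\ell/20+O(L)\bigr)\le1.01D_l+O(L/\ell)
\]
in absolute value, where we used $\Lambda\ge1$.

The core has total mass at most one. Hence the left side of \eqref{barrier} is at least
\[
D_{l+1}-2.01D_l-O(nL/\ell)-o(1)\ge1.9-O(nL/\ell)-o(1)\ge1 .
\]
This proves (H3) and completes the proof.
\end{proof}

\section{When divergent integrals suffice}\label{pos}

For $g\in\{\psi,\phi,\rho\}$, let $\Pi_g(z):=\int_0^zg(|r|)\,dr$. This function is odd, increasing and Lipschitz. In both cases below the velocities are uniformly bounded, by the maximum principle.

\begin{proof}[Proof of Theorem \ref{positive}]
(i) We use the first-order reduction of \cite{HKPZ}, which survives a fixed memory. For $t\ge\tau$, the quantity
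\[
w_i(t)+\frac1m\sum_j\int\Pi_\psi\bigl(y_i(t)-y_j(t-\sigma)\bigr)\mu(d\sigma)
\]
is constant. Replacing $t-\sigma$ by $t$ changes it by a bounded amount. For the rightmost leader, all terms $\Pi_\psi(y_i(t)-y_j(t))$ are nonnegative, and hence bounded. Since $\int\psi=\infty$, the leaders have bounded diameter.

In the same way,
\[
\int\Pi_\phi(x(t)-\bar x)\,df_t+\frac1m\sum_j\Pi_\rho\bigl(x(t)-y_j(t)\bigr)
\]
is bounded, uniformly over the characteristics starting in $\supp f_0$. The first term is nonnegative at the rightmost point of the spatial support and nonpositive at the leftmost one. Since $\int\rho=\infty$, the followers stay within bounded distance of the leaders.

All distances entering the equations on the support are thus at most some $D$. Replacing each $g(r)$ by $g(\min\{r,D\})$ leaves the solution unchanged and makes \eqref{envelope} true. Flocking follows from \cite[Theorem 1.3]{Ci}.

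\smallskip
(ii) The undelayed leaders satisfy \cite[(10) with $p=1$]{DS}
\[
\frac{d}{dt}\sum_{i,j}|w_i-w_j|\le-\frac1m\sum_{i,j}\psi(|y_i-y_j|)\,|w_i-w_j| .
\]
Integrating shows that $\Pi_\psi(|y_i-y_j|)$ is bounded. So the leaders stay at bounded distances, and their velocities converge exponentially to their mean $\bar w$.

Let $\mathcal E(t):=\int|v-\bar w|\,df_t$. By symmetry, the interaction between followers does not increase $\mathcal E$. Hence, for some $\gamma>0$,
\begin{equation}\label{energy}
\dot{\mathcal E}\le-\frac1m\sum_j\int\rho(|x-y_j|)\,|v-\bar w|\,df_t+O(e^{-\gamma t}).
\end{equation}
It follows that $\mathcal E+\frac1m\sum_j\int\Pi_\rho(|x-y_j|)\,df_t$ is bounded. Thus $f_t(\{|x-y_1|>r\})=O(1/\Pi_\rho(r))$ uniformly in time, which is the second claim.

Restrict the integral in \eqref{energy} to $j=1$ and $|x-y_1|\le r$. This gives
\[
\dot{\mathcal E}\le-\frac1m\Bigl(\min_{[0,r]}\rho\Bigr)\Bigl(\mathcal E-O\bigl(1/\Pi_\rho(r)\bigr)\Bigr)+O(e^{-\gamma t}).
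\]
So $\limsup_{t\to\infty}\mathcal E=O(1/\Pi_\rho(r))$ for every $r$, and $\mathcal E\to0$.
\end{proof}

\section{Conclusions}

In dimension at least two, and for any fixed nontrivial memory, the envelope condition \eqref{envelope} in the mean-field flocking theorem cannot be weakened to the divergence of the integrals of the communication functions. The failure involves a positive mass of followers and occurs with a single smooth communication function. Under the same divergence hypothesis no mass escapes without memory, and on the line, with a fixed memory kernel, every solution flocks.

Our construction uses moving leaders and two new atoms for each wall. We have not decided whether a finite system with a fixed memory, or a single population without leaders, can fail to flock for a positive Lipschitz function with divergent integral.

\begin{thebibliography}{99}
\bibitem{AL} J. O. Adeleke and T. M. Leslie, Unidirectional entropic solutions of the pressureless Euler alignment system, arXiv:2606.11159.
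\bibitem{Ci} C. Cicolani, Flocking and mean-field analysis of delayed leader-follower Cucker-Smale system, arXiv:2606.18116.
\bibitem{Co1} E. Continelli, Asymptotic flocking for the Cucker-Smale model with time variable time delays, arXiv:2206.11770.
\bibitem{Co2} E. Continelli, A note on the Cucker-Smale model with time delay and communication failures, arXiv:2501.17743.
\bibitem{CS} F. Cucker and S. Smale, Emergent behavior in flocks, \emph{IEEE Trans. Automat. Control} 52 (2007), 852--862.
\bibitem{DS} H. Dietert and R. Shvydkoy, On Cucker-Smale dynamical systems with degenerate communication, arXiv:1903.00094.
\bibitem{HKPZ} S.-Y. Ha, J. Kim, J. Park and X. Zhang, Complete cluster predictability of the Cucker-Smale flocking model on the real line, \emph{Arch. Ration. Mech. Anal.} 231 (2019), 319--365.
\bibitem{HL} S.-Y. Ha and J.-G. Liu, A simple proof of the Cucker-Smale flocking dynamics and mean-field limit, \emph{Commun. Math. Sci.} 7 (2009), 297--325.
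\bibitem{Hal} A. Halanay, \emph{Differential Equations: Stability, Oscillations, Time Lags}, Academic Press, 1966.
\bibitem{Has} J. Haskovec, Flocking in the Cucker-Smale model with self-delay and nonsymmetric interaction weights, arXiv:2108.03725.
\bibitem{HR} J. Haskovec and M. Rodriguez Cartabia, Flocking with finite communication speed: a Doppler-inspired Lyapunov approach, arXiv:2610.33170.
\bibitem{LS} D. Lear and R. Shvydkoy, Existence and stability of unidirectional flocks in hydrodynamic Euler alignment systems, \emph{Anal. PDE} 15 (2022), 175--196.
\bibitem{Mo} L. Moreau, Time-dependent unidirectional communication in multi-agent systems, arXiv:math/0306426.
\bibitem{RC} M. Rodriguez Cartabia, The Cucker-Smale model with time delay, arXiv:2008.09530.
\end{thebibliography}

\end{document}
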